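# Convex stochastic linear-quadratic control with regime-switching jumps and random coefficients: a Lyapunov iteration whose rate depends only on the state dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** For regime-switching jump-diffusion systems with deterministic coefficients, Wu, Li, Xiong and Zhang proved that uniform convexity of the cost is equivalent to strongly regular solvability of the coupled Riccati equations. They obtained the solution as a limit of Lyapunov equations. We strengthen this construction, allowing bounded random coefficients and a cost that is merely convex. A relaxed Lyapunov iteration produces admissible feedback gains. The cost of the $k$-th gain exceeds that of any control $u$ by at most $3Kq^k(\|\xi\|^2+\|u\|^2)$. Here $\xi$ is the initial state, $K$ bounds the cost form, and $q=1-1/(16n^2+6)$ depends only on the state dimension $n$. If the cost is uniformly convex with constant $\mu$, the iterates converge uniformly to a strongly regular solution of the stochastic Riccati equation. They reach accuracy $\varepsilon K$ within $(16n^2+6)\log(6K^2/(\mu^2\varepsilon))$ steps, rounded up. No choice of relaxation parameters improves the logarithmic order in $K/\mu$. An application to mean-variance selection without a nondegeneracy condition is given.

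## 1. Introduction

Fix $T>0$. Let $W$ be a one-dimensional Brownian motion and $\alpha$ an independent Markov chain on $\{1,\dots,L\}$ with bounded deterministic rates $\pi_{ij}(t)$. The initial law of $\alpha$ charges every state. Let $\mathbb F$ be the augmented filtration of $(W,\alpha)$. The process $N_j$ counts the jumps into state $j$. Its intensity is $\lambda_j(s)=\pi_{\alpha(s-)j}(s)1_{\{\alpha(s-)\ne j\}}$, and $\widetilde N_j$ is the compensated process. Every $\mathbb F$-local martingale starting at zero is a stochastic integral with respect to $W,\widetilde N_1,\dots,\widetilde N_L$.

An *initial pair* consists of a stopping time $\tau\le T$ and $\xi\in L^2(\mathcal F_\tau;\mathbb R^n)$. Let $\mathcal U_\tau$ be the space of square-integrable predictable $\mathbb R^m$-valued processes that vanish on $[0,\tau]$. We write
$$[u,v]=\mathbb E\int_0^T\langle u,v\rangle ds,\qquad \|u\|^2=[u,u],\qquad \|\xi\|^2=\mathbb E|\xi|^2,\qquad \mathbb E_\tau=\mathbb E[\,\cdot\mid\mathcal F_\tau].$$
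The state $X=X^{\tau,\xi,u}$, taken to be zero before $\tau$, solves
$$dX=(AX+Bu)\,ds+(CX+Du)\,dW+\sum_j\big(E_jX(s-)+F_ju\big)\,d\widetilde N_j,\qquad X(\tau)=\xi .\tag{1.1}$$
The cost functional is
$$J(\tau,\xi;u)=[QX,X]+2[SX,u]+[Ru,u]+\mathbb E\langle GX(T),X(T)\rangle .$$
The following assumption is in force throughout.

**(H)** The processes $A,B,C,D,E_j,F_j,Q,S,R$ are bounded and predictable, $G$ is bounded and $\mathcal F_T$-measurable, and $Q,R,G$ are symmetric.

Under (H) we have $\mathbb E\sup_s|X(s)|^2\le c(\|\xi\|^2+\|u\|^2)$. Hence we can fix $K>0$ such that
$$|J(\tau,\xi;u)|\le K(\|\xi\|^2+\|u\|^2)\qquad\text{for all }\tau,\xi,u.\tag{1.2}$$

**Problem (SLQ).** Given $(\tau,\xi)$, minimize $J(\tau,\xi;\cdot)$ over $\mathcal U_\tau$. The infimum is denoted by $V(\tau,\xi)\in[-\infty,\infty)$.

Consider the condition
$$J(0,0;u)\ge\mu\|u\|^2\qquad\text{for all }u\in\mathcal U_0.\tag{1.3}$$
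The cost is *convex* if (1.3) holds with $\mu=0$, and *uniformly convex* if it holds with some $\mu>0$. Convexity is necessary for $V(0,\xi)>-\infty$. Since $J(\tau,0;u)=J(0,0;u)$ on $\mathcal U_\tau$, condition (1.3) passes to every initial time.

Wu, Li, Xiong and Zhang [1] treat the *Markov case*, in which the data are deterministic functions of time and regime. Their main theorem [1, Theorem 5.1] extends results of [2, 3]. It states that uniform convexity holds if and only if the coupled differential Riccati equations (CDREs) have a strongly regular solution. The proof uses the Lyapunov iteration of Kleinman [4] and Wonham [5] and bounds its increments by $a(MTe^{MT})^k/k!$. For a fixed problem this bound eventually decays very fast. However, $M$ depends on the coefficients and on $1/\mu$, and the argument needs bounded gains. It gives nothing when $\mu=0$, and it does not apply to general random coefficients, for which the gains may be unbounded.

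For random coefficients, Peng [6] used a linearizing iteration when the Riccati generator has no quadratic term in the martingale integrand. General existence theorems were proved through the Hamiltonian system or dynamic programming. See Tang [7] and Zhang, Dong and Meng [8] for definite weights. For uniformly convex costs, see Sun, Xiong and Yong [9], Wen, Li, Xiong and Zhang [10], and Ding, Wen, Xiong and Zhang [11]. In a Brownian filtration, Zhang, Yang and Meng [12] replace uniform convexity by a uniform lower bound on the value, and approximate the value by penalized *nonlinear* Riccati equations.

Linear convergence of policy optimization is known for deterministic coefficients. See Jansch-Porto, Hu and Dullerud [13] for Markov jump systems with definite weights, and Giegrich, Reisinger and Zhang [14] for indefinite diffusion problems with a strongly regular Riccati solution. Those rates depend on the coefficients and on the conditioning of the problem.

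The contributions of this paper are as follows.

1. Under (H) and convexity alone, a relaxed form of the iteration in [1] satisfies an error bound whose geometric ratio depends only on $n$ (Theorem 4.1). Each step solves one linear equation. The horizon, the coefficients, the rates and the number of regimes enter only through $K$.
2. For convex costs, the iteration determines the value. With suitable decreasing steps, it also characterizes open-loop solvability and converges to an optimal control when one exists (Theorem 4.2).
3. Under uniform convexity, the iterates converge geometrically to the Riccati solution, uniformly in $(s,\omega)$, and the gains converge in a BMO norm (Theorem 5.1). This contains [1, Theorem 5.1]. The existence statement parallels [9–11], and our point is the construction and its rate. The number of steps is logarithmic in $K/\mu$, which is optimal for this family of iterations (Proposition 5.2).

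The relaxation is a quadratic analogue of policy mirror descent with geometrically growing step sizes, as studied by Xiao [15]. The main tool is Proposition 3.1. Its proof applies storage functions in the sense of Willems [16]. It also adapts the "Bellman function with a parameter" argument of Nazarov, Pisier, Treil and Volberg [17] and Culiuc and Treil [18].

Section 2 represents the cost through Lyapunov equations, and Section 3 proves the main tool. Sections 4 and 5 treat convex and uniformly convex costs. Section 6 contains the financial application.

## 2. Representation of the cost functional

Matrices carry the Frobenius norm. Left limits are understood wherever a predictable version is needed. Let $\mathcal B$ be the Banach space of predictable matrix processes $\ell$ with
$$\|\ell\|_{\mathcal B}^2=\sup_\tau\Big\|\mathbb E_\tau\int_\tau^T|\ell|^2ds\Big\|_\infty<\infty .$$

**Lemma 2.1.** *Let $\ell\in\mathcal B$.*

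*(a) For every adapted càdlàg $Y$, we have $\mathbb E\int_0^T|\ell|^2|Y|\,ds\le\|\ell\|_{\mathcal B}^2\,\mathbb E\sup_s|Y(s)|$.*

*(b) If $\|\ell X^{\tau,\xi,0}\|\le b\|\xi\|$ for all initial pairs, then $\|\ell\|_{\mathcal B}\le cb$, where $c$ depends only on the system (1.1).*

*Proof.* (a) Conditioning at the first time $|Y|$ exceeds $y$ gives
$$\mathbb E\int_0^T|\ell|^21_{\{|Y|>y\}}ds\le\|\ell\|_{\mathcal B}^2\,\mathbb P(\sup|Y|>y).$$
Now integrate over $y>0$.

(b) Let $\Phi$ be the uncontrolled fundamental matrix started at $\tau$. Let $\tau'$ be the first time after $\tau$ at which $|\Phi-I|\ge1/2$, truncated at $T$. The hypothesis with $\xi=1_{\Omega'}e_i$, $\Omega'\in\mathcal F_\tau$, gives $\mathbb E_\tau\int_\tau^T|\ell\Phi|^2ds\le nb^2$. Hence $\mathbb E_\tau\int_\tau^{\tau'}|\ell|^2ds\le4nb^2$.

By (H), there is $\delta>0$ such that $\mathbb P(\tau'<(\tau+\delta)\wedge T\mid\mathcal F_\tau)\le1/2$ for all $\tau$. The finite number
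$$a=\sup_\tau\Big\|\mathbb E_\tau\int_\tau^{(\tau+\delta)\wedge T}|\ell|^2ds\Big\|_\infty$$
therefore satisfies $a\le4nb^2+a/2$. Summing over $\lceil T/\delta\rceil$ intervals proves (b). ∎

Let $\mathscr S$ be the set of bounded adapted càdlàg symmetric matrix processes of the form
$$dP=\dot P\,ds+\Lambda\,dW+\sum_j\Gamma_j\,d\widetilde N_j,\qquad |\dot P|^{1/2}\in\mathcal B,\quad\Lambda\in\mathcal B .$$
We set $\Gamma_j=0$ where $\lambda_j=0$. Since $\Gamma_j$ is the jump of $P$ at the jump times of $N_j$, we have $|\Gamma_j|\le2\|P\|_\infty$ almost everywhere. Define
$$\begin{aligned}
\mathcal M(P)&=PA+A^\top P+C^\top PC+\Lambda C+C^\top\Lambda+Q+\sum_j\lambda_j\big(\Gamma_jE_j+E_j^\top\Gamma_j+E_j^\top(P+\Gamma_j)E_j\big),\\
\mathcal L(P)&=PB+(C^\top P+\Lambda)D+S^\top+\sum_j\lambda_j\big(\Gamma_j+E_j^\top(P+\Gamma_j)\big)F_j,\\
\mathcal N(P)&=R+D^\top PD+\sum_j\lambda_jF_j^\top(P+\Gamma_j)F_j .
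\end{aligned}$$
Thus $\mathcal M(P),\mathcal L(P)\in\mathcal B$, and $\mathcal N(P)$ is bounded.

The Lyapunov equation of a gain $\Theta\in\mathcal B$ is the linear backward equation
$$\dot P+\mathcal M(P)+\mathcal L(P)\Theta+\Theta^\top\mathcal L(P)^\top+\Theta^\top\mathcal N(P)\Theta=0,\qquad P(T)=G.\tag{2.1}$$
Suppose $P\in\mathscr S$ solves it, and put $\ell=\mathcal L(P)^\top+\mathcal N(P)\Theta$. Itô's formula for $\langle PX,X\rangle$ gives
$$J(\tau,\xi;u)=\mathbb E\langle P(\tau)\xi,\xi\rangle+2[\ell X,v]+[\mathcal N(P)v,v],\qquad v=u-\Theta X.\tag{2.2}$$
Taking expectations is legitimate because the drift is integrable by Lemma 2.1(a), and $|\langle PX,X\rangle|\le c\sup|X|^2$.

**Definition 2.2.** A gain $\Theta\in\mathcal B$ is *admissible* if, for every $\tau$, the bounded operator $\mathcal T_\Theta u=u-\Theta X^{\tau,0,u}$ is invertible on $\mathcal U_\tau$.

The inverses are restrictions of the inverse for $\tau=0$, so they are uniformly bounded. Every bounded gain is admissible, by the standard theory of linear SDEs.

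For admissible $\Theta$ and $v\in\mathcal U_\tau$, there is a unique $u\in\mathcal U_\tau$ with $u=\Theta X^{\tau,\xi,u}+v$. Denote its state by $X_\Theta^{\tau,\xi,v}$. This state is linear in $(\xi,v)$ and satisfies
$$\mathbb E\sup|X_\Theta^{\tau,\xi,v}|^2\le c(\|\xi\|^2+\|v\|^2).$$
By uniqueness, it depends causally on $v$ and has the flow property. The map $(\xi,v)\mapsto X_\Theta^{\tau,\xi,v}$ also commutes with multiplication by bounded $\mathcal F_\tau$-measurable scalars.

**Proposition 2.3.** *If $\Theta$ is admissible, then (2.1) has a unique solution $P\in\mathscr S$. The $\mathcal B$-norms of $\Lambda$ and $|\dot P|^{1/2}$ are bounded in terms of $\|P\|_\infty$, $\|\Theta\|_{\mathcal B}$ and the data.*

*Proof.* Uniqueness follows from (2.2) with $v=0$. For existence we invert the flow between jumps, as in [8].

Let $\Phi^\tau$ have columns $X_\Theta^{\tau,e_i,0}$. Put $Q_\Theta=Q+S^\top\Theta+\Theta^\top S+\Theta^\top R\Theta$ and
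$$\widehat P(\tau)=\mathbb E_\tau\Big[\int_\tau^T(\Phi^\tau)^\top Q_\Theta\Phi^\tau ds+\Phi^\tau(T)^\top G\Phi^\tau(T)\Big].$$
By admissibility and (1.2), these matrices are bounded uniformly in $\tau$.

Let $\sigma_0=0$, and let $\sigma_1,\sigma_2,\dots$ be the jump times of $\alpha$, truncated at $T$. Write $\Phi_l=\Phi^{\sigma_l}$. Let $M_l$ be the càdlàg martingale closed by the bracketed variable for $\tau=\sigma_l$. The flow property gives, on $\{\tau\ge\sigma_l\}$,
$$M_l(\tau)=\Phi_l(\tau)^\top\widehat P(\tau)\Phi_l(\tau)+\int_{\sigma_l}^\tau\Phi_l^\top Q_\Theta\Phi_l\,ds.\tag{2.3}$$
On $[\sigma_l,\sigma_{l+1})$, the matrix $\Phi_l$ agrees with the solution of
$$d\Psi_l=\Big(A+B\Theta-\sum_j\lambda_j(E_j+F_j\Theta)\Big)\Psi_l\,ds+(C+D\Theta)\Psi_l\,dW,\qquad\Psi_l(\sigma_l)=I.$$
The coefficients are pathwise square integrable, so $\Psi_l$ is continuous and invertible on $[\sigma_l,T]$. Define $P(T)=G$ and
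$$P=\Psi_l^{-\top}\Big(M_l-\int_{\sigma_l}^{\cdot}\Phi_l^\top Q_\Theta\Phi_l\,ds\Big)\Psi_l^{-1}\qquad\text{on }[\sigma_l,\sigma_{l+1}).$$
The chain has finitely many jumps, so $P$ is a càdlàg semimartingale. By (2.3), $P(\tau)=\widehat P(\tau)$ for every $\tau$. Thus $P$ is bounded, and hence special.

Write $dP=d\mathcal A+\Lambda\,dW+\sum_j\Gamma_jd\widetilde N_j$, with $\mathcal A$ predictable and of finite variation. The jump times of $\alpha$ are totally inaccessible, so $\mathcal A$ does not jump at them. Apply Itô's formula to (2.3). The predictable finite variation part must vanish, which means that
$$\Phi_l(s-)^\top\Big(d\mathcal A+\big(\mathcal M+\mathcal L\Theta+\Theta^\top\mathcal L^\top+\Theta^\top\mathcal N\Theta\big)ds\Big)\Phi_l(s-)=0.$$
On $(\sigma_l,\sigma_{l+1}]$ the matrix $\Phi_l(s-)=\Psi_l(s)$ is invertible. This proves (2.1).

Equation (2.1) implies $|\dot P|\le c(1+|\Theta|^2)+c(1+|\Theta|)|\Lambda|$. Itô's formula for $|P|^2$, localization and Young's inequality now give
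$$\mathbb E_\tau\int_\tau^T|\Lambda|^2ds\le c(1+\|\Theta\|_{\mathcal B}^2).$$
The bound for $\dot P$ follows. ∎

**Lemma 2.4.** *Suppose (1.3) holds with some $\mu\ge0$. If $P$ solves (2.1) for an admissible $\Theta$, then $\mathcal N(P)\ge\mu I$ almost everywhere.*

*Proof.* Let $w$ be bounded and predictable, and split $[0,T]$ into $d$ equal intervals $I_l$. Consider the control that vanishes before $I_l$, equals $w$ on $I_l$, and follows the feedback $\Theta$ afterwards. Let $Y$ be the process that agrees on each $I_l$ with the state of this control. Summing (1.3) and (2.2) over $l$ gives
$$\mu\|w\|^2\le2[\ell Y,w-\Theta Y]+[\mathcal N(P)(w-\Theta Y),w-\Theta Y].$$

By (H), $\mathbb E\sup_{I_l}|Y|^p\le c/d$ for $p=2,4$. So $\|Y\|\to0$ as $d\to\infty$, and $\mathbb E\sup_{[0,T]}|Y|^4\le c$. Consider the finite measure $(|\ell|^2+|\Theta|^2)\,ds\,d\mathbb P$. With respect to it, $|Y|^2$ tends to zero in measure, and is bounded in $L^2$ by Lemma 2.1(a). Hence $\|\ell Y\|+\|\Theta Y\|\to0$. We obtain $[\mathcal N(P)w,w]\ge\mu\|w\|^2$ for every $w$, which proves the claim. ∎

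## 3. The causal part of a quadratic form

The form $[\ell X,v]$ sees only the symmetric part of the causal operator $v\mapsto\ell X$. We show that it nevertheless controls the whole operator, with a constant that depends only on $n$.

**Proposition 3.1.** *Let $\Theta$ be admissible and $\ell\in\mathcal B$. Let $H$ and $U$ be bounded predictable symmetric processes, with $U$ uniformly positive definite. Write $X=X_\Theta^{0,0,v}$. If*
$$0\le2[\ell X,v]+[Hv,v]\le\epsilon\|U^{1/2}v\|^2\qquad\text{for all }v\in\mathcal U_0,$$
*then $\|U^{-1/2}\ell X\|\le2n\epsilon\|U^{1/2}v\|$ for all $v\in\mathcal U_0$.*

*Proof.* **Step 1: normalization.** Take $U^{1/2}v$ as the input variable and replace $\ell$ by $U^{-1/2}\ell$. This preserves the properties listed after Definition 2.2, so we may assume $U=I$.

Double the form, subtract $\epsilon\|v\|^2$, and divide by an arbitrary $\epsilon'>\epsilon$. After renaming $\ell$ and $H$, it suffices to prove the following statement. If $\mathcal Q=2[\ell X,v]+[Hv,v]$ satisfies $|\mathcal Q|\le\eta\|v\|^2$ for zero initial state, with $\eta<1$, then
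$$\|\ell X\|\le4n\|v\|.\tag{3.1}$$

Fix a partition $0=t_0<\dots<t_d=T$, and put $I_l=(t_l,t_{l+1}]$. For $\xi\in L^2(\mathcal F_{t_l};\mathbb R^n)$ and $v\in\mathcal U_{t_l}$, let $\mathcal Q_l(\xi,v)$ denote the form $\mathcal Q$ evaluated along $X_\Theta^{t_l,\xi,v}$. Put
$$\phi_l(\xi,v)=X_\Theta^{t_l,\xi,v}(t_{l+1}),\qquad \ell_l\xi=1_{I_l}\,\ell X_\Theta^{t_l,\xi,0}.$$
If $v$ is supported in $I_l$, then
$$\mathcal Q_l(\xi,v)=2[\ell_l\xi,v]+\mathcal Q_l(0,v),\qquad|\mathcal Q_l(0,v)|\le\|v\|^2.\tag{3.2}$$

**Step 2: two storage functions.** Define
$$\Pi_l^\pm(\xi)=\sup_{v\in\mathcal U_{t_l}}\Big\{\mp\mathcal Q_l(\xi,v)-\|v\|^2+\delta\sum_{i=l}^d\|X_\Theta^{t_l,\xi,v}(t_i)\|^2\Big\}.$$
For small $\delta>0$ the expression in braces is uniformly concave in $v$. Thus $\Pi_l^\pm$ is a bounded quadratic form. Taking $v=0$ shows that $\Pi_l^\pm(\xi)\ge\delta\|\xi\|^2$.

The operator of this form is a Schur complement of operators that commute with indicators of events in $\mathcal F_{t_l}$. It is therefore multiplication by a bounded $\mathcal F_{t_l}$-measurable symmetric matrix. We denote this matrix by $\Pi_l^\pm$ as well, so $\Pi_l^\pm\ge\delta I$.

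Put $\Pi_l=(\Pi_l^++\Pi_l^-)/2$. Concatenating inputs gives, for $v$ supported in $I_l$,
$$\begin{aligned}
\Pi_{l+1}^\pm(\phi_l(\xi,v))-\Pi_l^\pm(\xi)&\le\|v\|^2\pm\mathcal Q_l(\xi,v),\\
\Pi_{l+1}(\phi_l(\xi,v))-\Pi_l(\xi)&\le\|v\|^2.
\end{aligned}\tag{3.3}$$
Write $\Pi_l^\pm=\Pi_l(I\pm Z_l)$. The $n\times n$ matrix $Z_l$ is bounded and $\mathcal F_{t_l}$-measurable. Its eigenvalues are real and lie in $(-1,1)$.

**Step 3: a family of inequalities.** Let $0<|w|<1$ and $a=|w|$, and let $\pm$ be the sign of $w$. Define
$$Y_l(\xi)=\min_{\xi_1+\xi_2=\xi}\big\{(1-a)\Pi_l(\xi_1)+a\Pi_l^\pm(\xi_2)\big\}\ge0.$$
Since $(1-a)\Pi_l+a\Pi_l^\pm=\Pi_l(I+wZ_l)$, the minimum is attained at
$$\xi_2=(1-a)(I+wZ_l)^{-1}\xi .$$

Let $v$ and $z$ be supported in $I_l$, and put $g_l=v-w\,\ell_l(I+wZ_l)^{-1}\xi$. Use the splitting
$$\phi_l(\xi,v)=\phi_l(\xi_1,v-z)+\phi_l(\xi_2,z).$$
By (3.2) and (3.3),
$$\begin{aligned}
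Y_{l+1}(\phi_l(\xi,v))-Y_l(\xi)&\le(1-a)\|v-z\|^2+2a\|z\|^2+2w[\ell_l\xi_2,z]\\
&=(1-a)\|v\|^2-2(1-a)[g_l,z]+(1+a)\|z\|^2 .
\end{aligned}$$
With $z=\frac{1-a}{1+a}g_l$, the last line equals $(1-a)\|v\|^2-\frac{(1-a)^2}{1+a}\|g_l\|^2$.

Now fix $v\in\mathcal U_0$ and $X=X_\Theta^{0,0,v}$. Apply this inequality to $(X(t_l),1_{I_l}v)$ and sum over $l$. Since $Y_0(0)=0$ and $Y_d\ge0$, the process
$$g(w)=v-w\sum_l\ell_l(I+wZ_l)^{-1}X(t_l)$$
satisfies $\|g(w)\|^2\le\frac{1+a}{1-a}\|v\|^2$. Hence
$$\sqrt{1-w^2}\,\|g(w)\|\le2\|v\|,\qquad-1<w<1.\tag{3.4}$$

**Step 4: differentiation at $w=0$.** Define $\psi(w)=\det(I-w^2Z_l^2)\,g(w)$ on $I_l$. The determinant lies in $(0,1]$, so $\psi$ also satisfies (3.4). The determinant is $\mathcal F_{t_l}$-measurable, so it commutes with $\ell_l$. By the cofactor formula, $\psi$ is a $\mathcal U_0$-valued polynomial of degree at most $2n$, and
$$\psi'(0)=-\sum_l\ell_lX(t_l).$$

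For $\zeta\in\mathcal U_0$ with $\|\zeta\|=1$, put
$$f(\theta)=\tfrac12\cos\theta\,\big[\psi(\sin\theta)-\psi(-\sin\theta),\zeta\big].$$
The odd part of $\psi$ has degree at most $2n-1$. So $f$ is a trigonometric polynomial of degree at most $2n$, and $|f|\le2\|v\|$. Bernstein's inequality states that $\sup|f'|\le N\sup|f|$ for trigonometric polynomials of degree at most $N$. Since $f'(0)=[\psi'(0),\zeta]$, we get
$$\|\ell X^\flat\|\le4n\|v\|,\qquad\text{where }X^\flat=X_\Theta^{t_l,X(t_l),0}\text{ on }I_l.$$

On $I_l$, the difference $X-X^\flat$ is the response to the input $1_{I_l}v$ from zero. Therefore $\|X-X^\flat\|^2\le c\max_l|I_l|\,\|v\|^2$. Let the mesh tend to zero and apply Fatou's lemma along a subsequence. This proves (3.1). ∎

**Remark 3.2.** The order $n$ in Proposition 3.1 is optimal. Take $T=1$, $m=2$, $\Theta=0$, and $\dot X_j=2^j(v-X_j)$ in $\mathbb R^2$ for $1\le j\le n/2$. Let $\ell X$ be the rotation of $\sum_jX_j$ by a right angle. Plancherel's theorem gives
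$$|2[\ell X,v]|\le2\sup_\omega\sum_j\frac{2^j|\omega|}{4^j+\omega^2}\,\|v\|^2\le8\|v\|^2 .$$
So the hypothesis holds with $U=I$, $H=8I$ and $\epsilon=16$. A constant unit input gives $|\ell X(s)|\ge\frac n2(1-e^{-2s})$.

## 4. The Lyapunov iteration and open-loop solvability

Choose steps $h_k\in(0,1)$, and start from $\Theta_0=0$ and $R_0=2KI$. Given $\Theta_k$ and $R_k$, let $P_k$ solve (2.1) with gain $\Theta_k$, and put
$$\begin{aligned}
\ell_k&=\mathcal L(P_k)^\top+\mathcal N(P_k)\Theta_k,\\
R_{k+1}&=(1-h_k)R_k+h_k\mathcal N(P_k),\\
\Theta_{k+1}&=\Theta_k-h_kR_{k+1}^{-1}\ell_k .
\end{aligned}\tag{4.1}$$
Setting $h_k\equiv1$ would give the iteration of [1]. Define
$$\beta=4n^2+1,\qquad\gamma_k=\prod_{j<k}(1-h_j),\qquad q_k=\prod_{j<k}\Big(1-h_j+\frac{\beta h_j^2}{1-h_j}\Big).$$
Our main choice is the constant step
$$h=\frac1{8n^2+3},\qquad\text{for which}\qquad\frac{\beta h^2}{1-h}=\frac h2,\qquad q_k=q^k,\qquad q=1-\frac1{16n^2+6}.\tag{4.2}$$

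**Theorem 4.1.** *Let (H) hold and let the cost be convex. Then (4.1) is well defined, every $\Theta_k$ is admissible, and $P_{k+1}\le P_k$. For every initial pair and every $u\in\mathcal U_\tau$,*
$$V(\tau,\xi)\le\mathbb E\langle P_k(\tau)\xi,\xi\rangle\le J(\tau,\xi;u)+3Kq_k\big(\|\xi\|^2+\|u\|^2\big).\tag{4.3}$$
*In particular, with the step (4.2), the middle term decreases to $V(\tau,\xi)$, whether or not this value is finite. If an optimal control $u^*$ exists, the error is at most $3Kq^k(\|\xi\|^2+\|u^*\|^2)$.*

*Proof.* Fix $(\tau,\xi)$ and suppress it from the notation where possible. Put
$$p_k=\mathbb E\langle P_k(\tau)\xi,\xi\rangle,\qquad J_k(\tau,\xi;u)=\|R_k^{1/2}(u-\Theta_kX^{\tau,\xi,u})\|^2 .$$
Let $u_k$ be the control generated by the feedback $\Theta_k$. By (2.2), $J(u_k)=p_k$, which gives the first inequality in (4.3).

**Step 1: the iteration is well defined.** We show by induction that $\Theta_k$ is admissible, that $R_k$ is bounded, and that
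$$R_k\ge2K\gamma_kI,\qquad J_k(\tau,0;u)\ge2K\gamma_k\|u\|^2.\tag{4.4}$$
This is clear for $k=0$. Suppose it holds for $k$. Then $P_k$ exists by Proposition 2.3, and $\mathcal N(P_k)\ge0$ by Lemma 2.4. So $R_{k+1}\ge(1-h_k)R_k$ is bounded, and $\Theta_{k+1}\in\mathcal B$.

With $v=u-\Theta_kX$, we have $u-\Theta_{k+1}X=v+h_kR_{k+1}^{-1}\ell_kX$. Expanding the square and using (2.2) gives
$$J_{k+1}(u)=(1-h_k)J_k(u)+h_k\big(J(u)-p_k\big)+h_k^2\|R_{k+1}^{-1/2}\ell_kX\|^2.\tag{4.5}$$
For $\xi=0$, this identity and convexity prove (4.4) for $k+1$.

The same computation applies with any $h'\in[0,h_k]$ in place of $h_k$. It gives a continuous path in $\mathcal B$ from $\Theta_k$ to $\Theta_{k+1}$. Along this path the operators $\mathcal T_\Theta$ on $\mathcal U_\tau$ are norm continuous and uniformly bounded below. The first of them is invertible. By the method of continuity, $\Theta_{k+1}$ is admissible.

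Taking $u=u_{k+1}$ makes the left side of (4.5) zero, so $p_{k+1}\le p_k$. Since $(\tau,\xi)$ is arbitrary, $P_{k+1}\le P_k$.

**Step 2: the residual.** Put $\bar p_0=2K\|\xi\|^2$ and $\bar p_{k+1}=(1-h_k)\bar p_k+h_kp_k$. Define
$$r_k(u)=J_k(u)+\bar p_k-J(u).$$
By (1.2),
$$K(\|\xi\|^2+\|u\|^2)\le r_0(u)\le3K(\|\xi\|^2+\|u\|^2).$$
Identity (4.5) becomes
$$r_{k+1}(u)=(1-h_k)r_k(u)+h_k^2\|R_{k+1}^{-1/2}\ell_kX\|^2.\tag{4.6}$$
In particular, $r_k\ge0$ for all $k$.

**Step 3: the last term of (4.6).** Write $X=X'+X''$, where $X'=X_{\Theta_k}^{\tau,\xi,0}$ and $X''=X_{\Theta_k}^{\tau,0,v}$. By (2.2) and convexity, $J(u)\ge p_k+2[\ell_kX',v]$. Since $r_k\ge0$, it follows that
$$2[\ell_kX',v]\le\|R_k^{1/2}v\|^2+\bar p_k-p_k\qquad\text{for all }v\in\mathcal U_\tau .$$
The choice $v=R_k^{-1}\ell_kX'$ gives $\|R_k^{-1/2}\ell_kX'\|^2\le\bar p_k-p_k$.

For the initial pair $(0,0)$ we have
$$r_k=J_k-J=-2[\ell_kX,v]+[(R_k-\mathcal N(P_k))v,v].$$
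This form lies between $0$ and $J_k$. Let $\epsilon_k\le1$ be the least constant such that $r_k\le\epsilon_kJ_k$ for this initial pair. Proposition 3.1 with $U=R_k$ then bounds the contribution of $X''$. Altogether, for every $(\tau,\xi,u)$,
$$\|R_k^{-1/2}\ell_kX\|\le(\bar p_k-p_k)^{1/2}+2n\epsilon_kJ_k(u)^{1/2}.\tag{4.7}$$

**Step 4: contraction.** By Cauchy–Schwarz, the square of the right side of (4.7) is at most
$$\beta\big(\bar p_k-p_k+J_k(u)\big)=\beta\big(r_k(u)+J(u)-p_k\big).$$
Since $R_{k+1}\ge(1-h_k)R_k$, identity (4.6) yields
$$r_{k+1}(u)\le(1-h_k)r_k(u)+\frac{\beta h_k^2}{1-h_k}\big(r_k(u)+J(u)-p_k\big).$$

Fix $k$ and $u$. If $J(u)>p_k$, the second inequality in (4.3) is trivial. Otherwise monotonicity gives $J(u)\le p_j$ for all $j\le k$. The last recursion then gives
$$J_k(u)+(\bar p_k-p_k)+\big(p_k-J(u)\big)=r_k(u)\le q_kr_0(u).\tag{4.8}$$
All three terms on the left are nonnegative, and (4.3) follows. ∎

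With decreasing steps, the iteration also detects whether the infimum is attained. Criteria of this kind based on penalized Riccati equations appear in [2, 12]. Here only linear equations are solved.

**Theorem 4.2.** *Let (H) hold and let the cost be convex. Suppose $\sum h_k=\infty$ and $\sum h_k^2<\infty$. Then an optimal control for $(\tau,\xi)$ exists if and only if $(u_k)$ is bounded in $\mathcal U_\tau$. In that case $u_k$ converges strongly to an optimal control.*

*Proof.* The assumptions give $\gamma_k\to0$ and $q_k\le c\gamma_k$. By (4.3), $(u_k)$ is a minimizing sequence. Since $J$ is convex and continuous, every weak cluster point is optimal. Thus boundedness implies existence.

Conversely, suppose the closed convex set $\mathcal O$ of optimal controls is nonempty. By (4.6), the quadratic functions $\rho_k=r_k/\gamma_k$ increase with $k$, and each $\rho_k-K\|\cdot\|^2$ is convex. Their supremum $\rho$ is therefore lower semicontinuous and strongly convex. By (4.8) it is finite on $\mathcal O$. Let $u^\circ$ be its unique minimizer on $\mathcal O$.

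The control $u_k$ minimizes $J+\gamma_k\rho_k=J_k+\bar p_k$, and $J(u_k)\ge J(u^\circ)$. Hence, for $j\le k$,
$$K\|u_k\|^2\le\rho_j(u_k)\le\rho_k(u_k)\le\rho_k(u^\circ)\le\rho(u^\circ).$$
So $(u_k)$ is bounded. Every weak cluster point $\bar u$ lies in $\mathcal O$ and satisfies $\rho(\bar u)\le\rho(u^\circ)$. Thus $u_k\rightharpoonup u^\circ$.

Expanding $\rho_j$ at $u^\circ$ now gives
$$K\limsup_k\|u_k-u^\circ\|^2\le\rho(u^\circ)-\rho_j(u^\circ).$$
Let $j\to\infty$. ∎

## 5. Solvability of the Riccati equation

The stochastic Riccati equation of Problem (SLQ) is
$$\dot P+\mathcal M(P)-\mathcal L(P)\mathcal N(P)^{-1}\mathcal L(P)^\top=0,\qquad P(T)=G.\tag{5.1}$$
A solution $P\in\mathscr S$ is *strongly regular* if $\mathcal N(P)$ is uniformly positive definite. Its gain is $\Theta=-\mathcal N(P)^{-1}\mathcal L(P)^\top$.

**Theorem 5.1.** *Let (H) hold. The cost is uniformly convex if and only if (5.1) has a strongly regular solution with admissible gain. Such a solution is unique, $V(\tau,\xi)=\mathbb E\langle P(\tau)\xi,\xi\rangle$, and the optimal control is $u^*=\Theta X^*$.*

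*Suppose (1.3) holds with $\mu>0$, and put $\kappa=K/\mu$. Then $\mathcal N(P)\ge\mu I$. The iterates (4.1) with the step (4.2) satisfy, almost surely for all $s$ and $k$,*
$$0\le P_k(s)-P(s)\le6K\kappa^2\Big(1-\frac1{16n^2+6}\Big)^kI.\tag{5.2}$$
*Moreover, $\|\Theta_k-\Theta\|_{\mathcal B}+\|\Lambda_k-\Lambda\|_{\mathcal B}\le c\,q^{k/2}$, where $c$ depends on the data but not on $k$.*

*Proof.* **Necessity.** By (1.2), the operator defining the cross term between $\xi$ and $u$ in $J$ has norm at most $K$. So there is a unique optimal control, and $\|u^*\|\le\kappa\|\xi\|$. Since $\kappa\ge1$, (4.8) gives
$$J_k(u^*)+(\bar p_k-p_k)+\big(p_k-V(\tau,\xi)\big)\le6K\kappa^2q^k\|\xi\|^2.\tag{5.3}$$
The initial pair is arbitrary and the iterates are càdlàg. Hence $P_k$ converges uniformly to a bounded càdlàg process $P$ that satisfies (5.2). The jump integrands converge uniformly as well. Together with Lemma 2.4, this gives $\mu I\le\mathcal N(P_k)\le cI$ and $\mu I\le R_k\le cI$.

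We next show that $\ell_k\to0$ in $\mathcal B$. Let $\theta_k$ be the least constant with $J_k(0,0;\cdot)\le\theta_kJ(0,0;\cdot)$. Then
$$\theta_k\ge1,\qquad\theta_0\le2\kappa,\qquad\epsilon_k=1-1/\theta_k .$$
For zero initial state, (4.2), (4.5) and (4.7) give
$$J_{k+1}\le\Big(1-h+\frac h2\epsilon_k\Big)J_k+hJ .$$
Therefore $\theta_{k+1}-1\le q(\theta_k-1)$. In particular, $\theta_k\le2\kappa$ and $\epsilon_k\le2\kappa q^k$.

By the triangle inequality and (5.3),
$$J_k(\tau,\xi;0)^{1/2}\le J_k(\tau,\xi;u^*)^{1/2}+J_k(\tau,0;u^*)^{1/2}\le c\|\xi\|.$$
Using (4.7) with $u=0$, and (5.3) again, we obtain
$$\|\ell_kX^{\tau,\xi,0}\|\le c\,q^{k/2}\|\xi\|.$$
Lemma 2.1(b) gives $\|\ell_k\|_{\mathcal B}\le c\,q^{k/2}$. By (4.1), $\Theta_k$ converges in $\mathcal B$ to some $\Theta$ at the same rate.

By Proposition 2.3, the processes $|\dot P_k|^{1/2}$ are now bounded in $\mathcal B$. For $l\ge k$, Itô's formula for $|P_k-P_l|^2$ gives
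$$\mathbb E_\tau\int_\tau^T|\Lambda_k-\Lambda_l|^2ds\le2\|P_k-P_l\|_\infty\,\mathbb E_\tau\int_\tau^T|\dot P_k-\dot P_l|\,ds\le c\,q^k .$$
So $\Lambda_k$ converges in $\mathcal B$ at the stated rate.

Every term of the Lyapunov equation for $P_k$ thus converges in $L^1(ds\,d\mathbb P)$. It follows that $P\in\mathscr S$ solves (2.1) with gain $\Theta$, and that $\mathcal N(P)\ge\mu I$. Since $\ell_k\to0$, we have $\mathcal L(P)^\top+\mathcal N(P)\Theta=0$. This turns (2.1) into (5.1).

Finally, $r_k\ge0$ gives
$$c\|\mathcal T_{\Theta_k}u\|^2\ge J_k(\tau,0;u)\ge J(\tau,0;u)\ge\mu\|u\|^2.$$
So the inverses of the $\mathcal T_{\Theta_k}$ are uniformly bounded. Their norm limit $\mathcal T_\Theta$ is therefore invertible on every $\mathcal U_\tau$, and $\Theta$ is admissible.

**Sufficiency and uniqueness.** A strongly regular solution solves (2.1) with its own gain, and then $\ell=0$. By (2.2),
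$$J(\tau,\xi;u)=\mathbb E\langle P(\tau)\xi,\xi\rangle+\|\mathcal N(P)^{1/2}(u-\Theta X)\|^2 .$$
If $\Theta$ is admissible, the case $\xi=0$ gives uniform convexity. The last term vanishes for exactly one control. This identifies the optimal control and the value, and hence also $P$. ∎

**The Markov case.** Here induction shows that $P_k(s)=P_k(s,\alpha(s))$, where the functions $P_k(\cdot,i)$ solve linear ordinary differential equations. We have $\Lambda_k=0$, and the jump integrands are $P_k(s,j)-P_k(s,\alpha(s-))$ where $\lambda_j>0$. Every regime has positive probability at every time. So (5.2) holds for each regime, and (5.1) becomes the CDREs of [1].

The gain of a strongly regular solution of the CDREs is bounded, hence admissible. Since $\alpha(0)$ charges every state, (1.3) is the convexity condition of [1]. Theorem 5.1 therefore contains [1, Theorem 5.1].

By (5.2), we have $P_k-P\le\varepsilon KI$ as soon as
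$$k\ge(16n^2+6)\log(6\kappa^2/\varepsilon).$$
The order in $\kappa$ cannot be improved by changing the steps.

**Proposition 5.2.** *For every $\kappa\ge4$ there is a uniformly convex problem with $n=m=1$, $K=2$ and $K/\mu=\kappa$ that has the following property. For every choice of steps $h_j\in(0,1)$,*
$$P_k(0)-P(0)\ge\kappa/4\qquad\text{whenever }k\le\tfrac12\log(\kappa/4).$$

*Proof.* Let $\mu=2/\kappa$ and $T=1-\mu$. Take
$$dX=u\,ds,\qquad J=\|u\|^2-\mathbb EX(T)^2 .$$
Then (1.2) and (1.3) hold, and $P(t)=-1/(\mu+t)$.

Put $y_k=-P_k$. Then $y_0=1$, $1\le y_k\le1/(\mu+t)$, and
$$-\dot y_k=2\Theta_ky_k-\Theta_k^2,\qquad y_k(T)=1.$$
Since $R_{k+1}\ge1$, the gain $\Theta_{k+1}$ is a convex combination of $\Theta_k$ and $y_k$.

Suppose $y_j\le a$ for all $j<k$, where $a\ge1$. Then $0\le\Theta_k\le a$. Given $t$, put $t'=(t+1/a)\wedge T$. We have $y_k(t')\le a$, and the equation gives $y_k(t)\le e^2y_k(t')\le e^2a$.

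By induction $y_k\le e^{2k}$. Hence $P_k(0)-P(0)\ge\kappa/2-e^{2k}$, which proves the claim. ∎

We do not claim that the factor $n^2$ in the step count is optimal.

## 6. Application to mean-variance portfolio selection

Let the scalar wealth process satisfy
$$dX=(AX+Bu)\,ds+Du\,dW+\sum_jF_ju\,d\widetilde N_j,\qquad X(0)=x\in\mathbb R.$$
The interest rate $A$, excess returns $B$, volatilities $D$ and jump sizes $F_j$ are bounded and predictable. The analysis in [1, Section 6] requires Markov coefficients and uniform positive definiteness of $D^\top D+\sum_j\lambda_jF_j^\top F_j$. We require neither, and assume only that every expected terminal wealth is attainable. The frontier is
$$\varphi(z)=\inf\{\operatorname{Var}X(T):\ \mathbb EX(T)=z\}.$$

Adjoin a constant state $y$ and use the convex cost $\mathbb E(X(T)+y)^2$. Then $n=2$, so (4.2) gives $h=1/35$ and $q=69/70$. By Theorem 4.1, the matrices $\mathbb EP_k(0)$ decrease to a matrix $\Sigma\ge0$, which represents the value $V(x,y)$. The usual Lagrangian argument, as in [1], now gives the following result.

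**Corollary 6.1.** *Under these assumptions, $\Sigma_{22}<1$ and*
$$\varphi(z)=\Sigma_{11}x^2+\frac{(\Sigma_{12}x-z)^2}{1-\Sigma_{22}}-z^2 .$$
*Suppose $\varphi(z)$ is attained by a portfolio $u^*$ with wealth $X^*$, and put $y=(\Sigma_{12}x-z)/(1-\Sigma_{22})$. Then the wealth $X_k$ generated by $\Theta_k$ from $(x,y)$ satisfies*
$$\mathbb E|X_k(T)-X^*(T)|^2\le3K\Big(\frac{69}{70}\Big)^k\big(x^2+y^2+\|u^*\|^2\big).$$

*Proof.* The function $\varphi(z)+z^2$ is finite and convex, and $V(x,y)=\inf_z\{\varphi(z)+(z+y)^2\}$. Convex duality gives
$$\varphi(z)=\sup_y\{V(x,y)-(z+y)^2\}.$$
This supremum is finite for every $z$, which forces $\Sigma_{22}<1$. Maximizing the quadratic gives the formula for $\varphi$ and the stated $y$.

For this $y$ we have $J(u^*)=\varphi(z)+(z+y)^2=V(x,y)$. So $u^*$ is optimal for the unconstrained problem. Its first-order condition gives
$$J(u_k)-J(u^*)=\mathbb E|X_k(T)-X^*(T)|^2,$$
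and (4.3) completes the proof. ∎

## References

1. F. Wu, X. Li, J. Xiong, X. Zhang, *Stochastic linear-quadratic control problem for regime-switching jump-diffusion system and its application to finance*, arXiv:2609.27589.
2. J. Sun, X. Li, J. Yong, *Open-loop and closed-loop solvabilities for stochastic linear quadratic optimal control problems*, SIAM J. Control Optim. 54 (2016).
3. X. Zhang, X. Li, J. Xiong, *Open-loop and closed-loop solvabilities for stochastic linear quadratic optimal control problems of Markovian regime switching system*, ESAIM Control Optim. Calc. Var. 27 (2021).
4. D. L. Kleinman, *On an iterative technique for Riccati equation computations*, IEEE Trans. Automat. Control 13 (1968).
5. W. M. Wonham, *On a matrix Riccati equation of stochastic control*, SIAM J. Control 6 (1968).
6. S. Peng, *Stochastic Hamilton–Jacobi–Bellman equations*, SIAM J. Control Optim. 30 (1992).
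7. S. Tang, *General linear quadratic optimal stochastic control problems with random coefficients: linear stochastic Hamilton systems and backward stochastic Riccati equations*, SIAM J. Control Optim. 42 (2003).
8. F. Zhang, Y. Dong, Q. Meng, *Backward stochastic Riccati equation with jumps associated with stochastic linear quadratic optimal control with jumps and random coefficients*, SIAM J. Control Optim. 58 (2020).
9. J. Sun, J. Xiong, J. Yong, *Indefinite stochastic linear-quadratic optimal control problems with random coefficients: closed-loop representation of open-loop optimal controls*, Ann. Appl. Probab. 31 (2021).
10. J. Wen, X. Li, J. Xiong, X. Zhang, *Stochastic linear quadratic optimal control problems with random coefficients and Markovian regime switching system*, arXiv:2202.04880.
11. K. Ding, J. Wen, J. Xiong, X. Zhang, *Stochastic Riccati equations with jumps for indefinite linear-quadratic control: a stochastic value-flow approach*, arXiv:2605.13204.
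12. F. Zhang, Z. Yang, Q. Meng, *Degenerate stochastic linear-quadratic control and backward stochastic Riccati equations with compensating measures*, arXiv:2612.01354.
13. J. P. Jansch-Porto, B. Hu, G. Dullerud, *Policy optimization for Markovian jump linear quadratic control: gradient-based methods and global convergence*, arXiv:2011.11852.
14. M. Giegrich, C. Reisinger, Y. Zhang, *Convergence of policy gradient methods for finite-horizon exploratory linear-quadratic control problems*, arXiv:2211.00617.
15. L. Xiao, *On the convergence rates of policy gradient methods*, J. Mach. Learn. Res. 23 (2022).
16. J. C. Willems, *Dissipative dynamical systems, Parts I and II*, Arch. Rational Mech. Anal. 45 (1972).
17. F. Nazarov, G. Pisier, S. Treil, A. Volberg, *Sharp estimates in vector Carleson imbedding theorem and for vector paraproducts*, J. Reine Angew. Math. 542 (2002).
18. A. Culiuc, S. Treil, *The Carleson embedding theorem with matrix weights*, arXiv:1508.01716.
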